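# Faster Enumeration of Combinatorial Objects in a Non-Lexicographic Order

Claude

*Autonomous unpublished manuscript*

*Summary.* Let $S$ be a set of words of length $n$, with the uniform distribution. Suppose that after any prefix the probabilities of the next letter have a common denominator at most $Q$, and that their partial sums can be computed and searched in time $T$. Ryabko's method ranks $S$ lexicographically in $T+O(\log n\log Q\log(n\log Q)\log\log(n\log Q))$ bit operations per letter. We construct a different bijection of $S$ onto $\{0,\dots,|S|-1\}$. After a one-time set-up, it and its inverse take $T+O(\log Q)$ bit operations per letter in the worst case, on a machine with logarithmic-cost random access. The memory stays within Ryabko's bound, apart from a table of $O(Q\log Q)$ bits. For binary words with a given number of ones, for Dyck words and for permutations, the time per letter falls from $O(\log^3 n\log\log n)$ to $O(\log n)$. For permutations this is optimal.

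## 1. Introduction

Write $[N]=\{0,\dots,N-1\}$ and $\log=\log_2$. To rank a finite set $S$ is to compute a bijection $S\to[|S|]$, and to unrank it is to compute the inverse. In Information Theory these maps are called enumerative encoding and decoding. They give codes without redundancy, minimal perfect hash functions, exact random generation, and Elias's extraction of unbiased bits [3]. These uses do not depend on the order in which $S$ is listed.

Cover [2] expressed the lexicographic rank of a word through the numbers $N(u)$ of words of $S$ with a given prefix $u$. Ryabko [1] evaluated this expression by divide and conquer, using the ratios $N(ua)/N(u)$. Let $T$ be the time needed to obtain these ratios, let $Q$ bound their denominators and the size of the alphabet, and let $\mu(t)$ be the time of multiplying $t$-bit integers. Theorem 1 of [1] gives a bijection $S\to[|S|]$ whose time per letter is

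$$T+O\big(\mu(n\log Q)\log n\,/\,n\big), \tag{1}$$

with $O(n\log Q\log n)$ bits of memory besides the program for the ratios. Theorem 2 of [1] gives a similar bound for decoding.

With Schönhage–Strassen multiplication, (1) is $O(\log^3n\log\log n)$ for binary words with a given number of ones and for permutations. The same bound was later obtained for run-length-limited words [4] and Dyck words [5]. The bound $\mu(t)=O(t\log t)$ of [6] removes the factor $\log\log n$, and the preprint [7] lowers the exponent 3 by $2^{-182}$. Even linear-time multiplication would leave $T+O(\log n\log Q)$ in (1).

Long numbers can be avoided if some redundancy is allowed. This is done in finite-precision arithmetic codes [8], including Ryabko's recent code with at most three extra bits [9], and in the representations of [10, 11]. These maps are not bijections onto $[|S|]$. Among exact methods, Myrvold and Ruskey [12] rank permutations in a non-lexicographic order with $O(n)$ arithmetic operations, but on numbers as large as $n!$.

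We give an exact bijection whose worst-case time per letter is $T+O(\log Q)$ in both directions. The overhead is thus proportional to the length of a single ratio. The table shows the orders of the times per letter when $\mu(t)=O(t\log t)$.

| Set $S$ | Method of [1] | This paper | This paper, with the set-up charged to one word |
|---|---|---|---|
| binary words with a given number of ones; Dyck words | $\log^3n$ | $\log n$ | $\log^2n$ |
| permutations | $\log^3n$ | $\log n$ | $\log^3n$ |
| all words over a fixed alphabet | $\log^2n$ | $1$ | $\log^2n$ |

The result has three restrictions.

* The order is not lexicographic. We do not speed up lexicographic ranking.
* A set-up is performed once for $S$, and its tables are read by random access.
* One table contains the factorizations of the integers up to a bound $K\le Q$. The memory is within the bound of [1] when $K=O(n\log n)$, as in all the examples in the table above. The tables have polynomial size whenever $Q=n^{O(1)}$. When the factor table is too large, we obtain only an average-case improvement.

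Several ingredients come from earlier work. Our step for one letter has the form of the step in Duda's asymmetric numeral systems [14]. The division of a number into a short head and a long untouched tail follows the spill-over representation of [10, 11]. Lemma 2 cuts an interval according to the digits of its length, as Elias did [3]. Blume-Kohout, Croke and Gottesman [13] combined such pieces by the rules of addition, and we combine them by the rules of multiplication. Factored integers were used in divide-and-conquer summation in [15]. To our knowledge, two ideas are new: storing the *rank itself* as digits indexed by the prime factors of $N(u)$, and the exchange step in Lemma 3, which makes the packing of these digits both exact and linear in the worst case.

Section 2 explains the idea and Section 3 treats the packing. Encoding and decoding are given in Sections 4 and 5. Section 6 contains the average-case result.

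## 2. The Main Idea

Consider the 56 binary words of length 8 with three ones. Of these, $35=5\cdot7$ begin with 0 and $21=3\cdot7$ begin with 1. Suppose that the two classes have already been numbered by pairs of digits, from $[5]\times[7]$ and $[3]\times[7]$ respectively. To number their union, we add 3 to the first digit in the second class. This gives $[8]\times[7]$, and the digit in base 7 is not even read.

The same happens at every prefix $u$. The numbers $N(ua)$ have a common factor $G$ with $N(u)/G\le Q$, so only a short part of the rank needs to change. However, $G$ varies from letter to letter, and extracting that part from a binary number requires a long division. We therefore keep one digit in base $\pi$ for each prime factor $\pi$ of $N(u)$, counted with multiplicity. A part of any size dividing $N(u)$ can then be taken out directly.

At the end we have a string of digits whose radices have product $|S|$, and we must turn it into one integer. Ordinary radix conversion would bring back the long multiplications, but any bijection will do. We merge the digits along a binary tree. Most merges touch only a few leading digits, while the others take time linear in their operands. We arrange that, for every input, the slow merges have linear total size.

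Time is measured in bit operations, and a table look-up costs the length of the key plus the length of the entry. More exactly, the machine has a fixed number of work tapes and a fixed number of arrays of cells. Each cell holds a stack of bits. Selecting cell $i$ costs $O(\log(i+2))$ operations. Pushing a bit, popping a bit, or testing the selected cell for emptiness costs one operation. The memory size is the number of stored bits plus the lengths of the arrays. A memory consisting of one array of bits is discussed at the end of Section 5.

We assume, as usual, that $\mu(t)/t$ is nondecreasing and that $\mu(2t)=O(\mu(t))$.

## 3. Fast Packing of Digits

The first lemma is a standard use of tables.

**Lemma 1.** *Fix $\lambda,\varepsilon>0$. For each $t\ge1$ there are tables, with size and construction time $O(2^{\varepsilon t})$, with which the following take $O(t)$ bit operations:*

*a) multiplication, and division with remainder, of integers of at most $\lambda t$ bits;*

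*b) given integers $r_1,\dots,r_k\ge2$ with product at most $2^{\lambda t}$, computing this product and converting in either direction between digits $z_i\in[r_i]$ and the number $z_1+r_1(z_2+r_2(z_3+\cdots))$.*

Proof. Let $\delta>0$ be a small constant. For a), cut the operands into $O(1)$ pieces of $\lceil\delta t\rceil$ bits and use the classical algorithms [16, §4.3.1]. Products of two pieces, and quotients of two pieces by one, are looked up.

For b), the list $r_1,\dots,r_k$ occupies $O(t)$ bits. Cut it greedily into $O(1)$ runs, each of which is a single number or occupies at most $\delta t$ bits. For runs of the second kind, look up the product and the conversions. Combine or separate the runs by a).

The tables have $2^{O(\delta t)}$ entries, each computable in time polynomial in $t$. It remains to take $\delta$ small enough. ∎

In the rest of this section $B=2^w$. A number is *short* if it has $O(w)$ bits. A *short operation* is an arithmetic operation on short numbers, or an access to a cell with short index and short content. With the tables of Lemma 1 it costs $O(w)$ bit operations.

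Every integer $N\ge B$ has a unique expression

$$N=HB^{\ell}+R,\qquad \ell\ge0,\quad B\le H<B^2,\quad 0\le R<B^{\ell}. \tag{2}$$

The *head* of $y\in[N]$ is $\lfloor y/B^\ell\rfloor$. Its *tail* is $y\bmod B^\ell$, stored as $\ell$ digits in base $B$. We call $y$ *regular* if its head is less than $H$, and *irregular* otherwise. So the irregular numbers are those with head $H$ and tail less than $R$.

**Lemma 2.** *Let $N_1,N_2\ge B$ have parameters $H_i,\ell_i$ in (2), and suppose that $e=\ell_1+\ell_2<B$. There is a bijection from the pairs $(y_1,y_2)\in[N_1]\times[N_2]$ with at least one irregular member onto the integers of the interval $[H_1H_2B^e,\,N_1N_2)$. In either direction it takes $O(e+1)$ short operations. It uses a table of $O(e+1)$ short numbers, which can be built in $O(\mu((e+1)w))$ bit operations.*

Proof. Write $N_1=\sum_{i\le\ell_1}f_iB^i$ and $N_2=\sum_{j\le\ell_2}g_jB^j$, where the leading digits are $H_1,H_2$ and the other digits lie in $[B]$. The table holds these digits and the numbers

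$$\sigma_k=\sum_{i+j=k}f_ig_j\le B^5,\qquad 0\le k\le e.$$

All the $\sigma_k$ can be read from the single product $(\sum f_iB^{6i})(\sum g_jB^{6j})$.

Expand $y_1$ in the same way as $N_1$, and let $i$ be the highest position at which they differ. Then $y_1$ is determined by $i$, by its digit $\xi\in[f_i]$ at that position, and by $z_1=y_1\bmod B^i$. Every such triple occurs exactly once. Describe $y_2$ similarly by $(j,\eta,z_2)$. Put

$$k=i+j,\qquad t=\sum_{i'+j'=k,\ i'<i}f_{i'}g_{j'}+\xi g_j+\eta,\qquad z=z_1+B^iz_2 .$$

This is a bijection from $[N_1]\times[N_2]$ onto the triples $(k,t,z)$ with $0\le k\le e$, $t\in[\sigma_k]$ and $z\in[B^k]$. Each direction takes $O(e+1)$ short operations, since $i$ is recovered by running through the partial sums of $\sigma_k$. Now let

$$y=\sum_{k'>k}\sigma_{k'}B^{k'}+tB^k+z. \tag{3}$$

As $\sum_k\sigma_kB^k=N_1N_2$, this numbers all the triples by $[N_1N_2]$. The pairs with two regular members are those with $k=e$, and they fill $[H_1H_2B^e]$. The other pairs therefore fill the required interval.

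The digits of (3) are found in one pass with short carries. To invert (3), start with $k=e$ and $t_e=\lfloor y/B^e\rfloor$. While $t_k\ge\sigma_k$, set

$$t_{k-1}=(t_k-\sigma_k)B+(\text{the digit of $y$ at position }k-1)$$

and decrease $k$. By induction, $t_k=\lfloor(y-\sum_{k'>k}\sigma_{k'}B^{k'})/B^k\rfloor$. Hence the loop stops at the correct $k$, with $t=t_k$ and $z=y\bmod B^k$. All the $t_k$ are short, because $t_k\le\sum_{k'\le k}\sigma_{k'}B^{k'-k}\le2B^5$. ∎

Using this pairing at every node of a balanced tree with $m$ leaves would give $O(m\log m)$ short operations. The next lemma removes the logarithm.

**Lemma 3.** *Let $m\ge1$, $B\ge8m$, and let $b_1,\dots,b_m$ be integers with $B\le b_i<B^2$. There is a bijection*

$$[b_1]\times\dots\times[b_m]\to[b_1\cdots b_m]$$

*which takes $O(m)$ short operations in either direction, on every input. Its tables occupy $O(mw\log 2m)$ bits and can be built in $O(\mu(mw)\log2m)$ bit operations.*

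Proof. *The tables.* Take a binary tree with leaves $b_1,\dots,b_m$. Let $|v|$ be the number of leaves under a node $v$, and let the children of $v$ have $\lceil|v|/2\rceil$ and $\lfloor|v|/2\rfloor$ leaves. Let $N_v$ be the product of the leaves under $v$, with parameters $H_v,\ell_v,R_v$ in (2). Then $\ell_v<2|v|$.

When an internal node $v$ is fixed, the indices 1 and 2 refer to its children. Put $e=\ell_1+\ell_2<B$ and $U=B^{\ell_v-e}$. Since $B^2\le N_v/B^e<B^4$, the number $U$ is $B$ or $B^2$. Define thresholds

$$C_v=N_v\ \text{ at a leaf},\qquad C_v=\lfloor C_1C_2/U\rfloor-2\ \text{ at an internal node}.$$

Put $\gamma_v=C_vB^{\ell_v}/N_v$. At a leaf $\gamma_v=1$. At an internal node $B^{\ell_v}/N_v\le1/B$, so

$$\gamma_1\gamma_2-3/B\le\gamma_v\le\gamma_1\gamma_2 .$$

By induction, $1-3(|v|-1)/B\le\gamma_v\le1$. Hence $0<C_v\le H_v$ at all nodes, and at internal nodes

$$(C_v+2)U\le C_1C_2\le H_1H_2\le N_v/B^e<(H_v+1)U. \tag{4}$$

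In particular, $C_v<H_v$ at internal nodes.

At each node we store these parameters and the table of Lemma 2. One level of the tree needs $O(mw)$ bits and $O(\mu(mw))$ bit operations. This gives the bounds on the tables.

*The bijection.* At an internal node, number the pairs in $[H_1]\times[H_2]$ by going through the three rectangles

$$[C_1]\times[C_2],\qquad [C_1,H_1)\times[C_2],\qquad [H_1]\times[C_2,H_2)$$

in this order, each row by row. This numbering $\nu$ and its inverse take $O(1)$ short operations. Moreover, $\nu(h_1,h_2)<C_1C_2$ exactly when $h_1<C_1$ and $h_2<C_2$.

We compute a value $y_v\in[N_v]$ at each node, from the leaves upwards. At a leaf it is the input digit. At an internal node there are two steps.

*Merge.* If $y_1,y_2$ are both regular, with heads $h_1,h_2$ and tails $z_1,z_2$, put

$$\tau=(\nu(h_1,h_2)-U)\bmod H_1H_2,\qquad y'=\tau B^e+z_2B^{\ell_1}+z_1. \tag{5}$$

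Otherwise obtain $y'$ from Lemma 2.

*Exchange.* Let $h'$ be the head of $y'\in[N_v]$. If $h'\in\{C_v,H_v\}$ and the tail of $y'$ is less than $R_v$, replace the head by the other member of $\{C_v,H_v\}$. Otherwise change nothing. The result is $y_v$.

Formula (5) maps the pairs with two regular members bijectively onto $[H_1H_2B^e]$. So the merge is a bijection $[N_1]\times[N_2]\to[N_v]$. The exchange is an involution of $[N_v]$. Therefore the value at the root depends bijectively on the input.

*The cost of one node.* Keep all tails in one array. The tail of $y_v$ occupies a segment consisting of the segments of the two children and one or two further cells. Then (5) moves no old digits. It only writes the digits of $\tau\bmod U$ and the head $h'=\lfloor\tau/U\rfloor$.

Fix an input. Call an internal node *slow* if one of its children has an irregular value, or if $h'\in\{C_v,H_v\}$. A slow node takes $O(|v|)$ short operations, and any other node takes $O(1)$.

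The inverse map works from the root downwards and meets the same values. The head of $y_v$ lies in $\{C_v,H_v\}$ exactly when $h'$ does. The two cases of the merge are distinguished by the test $\lfloor y'/B^e\rfloor<H_1H_2$, which reads only the head and at most two digits. So the same costs apply.

*The slow nodes.* Call $v$ *clean* if the head of $y_v$ is less than $C_v$. All leaves are clean. An internal node is clean exactly when $h'<C_v$. We need two facts about an internal node.

(a) *If $h'\le C_v$, both children are clean.* By (4),

$$y'<(C_v+1)UB^e\le(C_1C_2-U)B^e.$$

So $y'$ came from (5), with $\tau+U<C_1C_2$. Thus $\nu(h_1,h_2)=\tau+U<C_1C_2$.

(b) *If $h'=H_v$ and $y_1,y_2$ are regular, both children are clean.* Here $\tau\ge H_vU$, so $\tau+U>H_1H_2$ by (4). Thus $\nu(h_1,h_2)=\tau+U-H_1H_2<U\le C_1C_2$.

Call a node *critical* if it is not clean but both its children are. By (a), the children of a clean node are clean. Hence all proper descendants of a critical node are clean, and distinct critical nodes have disjoint sets of leaves. The sum of $|v|$ over the critical nodes is therefore at most $m$.

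The exchange turns every irregular $y'$ into a regular number. So $y_v$ can be irregular only if $h'=C_v$, and then $v$ is critical by (a). Consequently, a slow node with an irregular child is the parent of a critical node. Any other slow node is itself critical, by (a) or (b).

A parent has at most three times as many leaves as either child. Hence the sum of $|v|$ over the slow nodes is at most $4m$, and the total cost is $O(m)$ short operations. ∎

## 4. Fast Ranking (or Encoding)

Let $A$ be an ordered alphabet with $|A|\ge2$, let $n\ge2$, and let $S\subseteq A^n$ be nonempty. Let $N(u)$ be the number of words of $S$ with prefix $u$. For $|u|<n$ and $N(u)>0$, write

$$\frac{N(ua)}{N(u)}=\frac{p(u,a)}{d(u)},\qquad c(u,a)=\sum_{b<a}p(u,b), \tag{6}$$

with integers $p(u,a)\ge0$ and $d(u)\ge1$. The common denominator $d(u)$ need not be the least one. We omit the arguments when they are clear.

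Put

$$d'=\gcd(d,N(u)),\qquad \kappa=d/d',\qquad G=N(u)/d'.$$

The numbers $\kappa$ and $G$ are coprime, and $N(ua)=pG/\kappa$ is an integer. So $\kappa$ divides every $p(u,a)$, and hence every $c(u,a)$. With $p'=p/\kappa$ and $c'=c/\kappa$ we have

$$N(u)=d'G,\qquad N(ua)=p'G. \tag{7}$$

As $a$ runs through the letters with $N(ua)>0$, the intervals $[c',c'+p')$ partition $[d']$.

A *state of size* $N=\prod_\pi\pi^{e_\pi}$ consists of one stack for each prime $\pi$, holding exactly $e_\pi$ digits from $[\pi]$. The set $D(N)$ of such states has $N$ elements.

Let $r$ be given as an ordered list of its prime factors, with multiplicity. The operation $\mathrm{put}(z;r)$ splits $z\in[r]$ into digits as in Lemma 1 b), and pushes each digit onto the stack of its prime. It is a bijection $[r]\times D(G)\to D(rG)$. Its inverse $\mathrm{take}(r)$ pops the digits in reverse order and returns $z$. The list used for $d'$ will depend only on $u$, and the list used for $p'$ only on $u$ and $a$.

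The encoder $\alpha^c$ treats a word $x_1\dots x_n\in S$ in two stages.

*Stage 1.* Start from the empty state, which has size 1. For $i=n,n-1,\dots,1$, with $u=x_1\dots x_{i-1}$ and $a=x_i$, perform

$$j:=\mathrm{take}(p');\qquad \mathrm{put}(c'+j;\,d'). \tag{8}$$

By (7), the result is a state of size $|S|$.

*Stage 2.* Let $Q$ be an upper bound for $|A|$ and for all $d(u)$. Put $w=\lceil\log(8nQ)\rceil$ and $B=2^w$. Along any word of $S$, the ratios (6) telescope to give

$$|S|=\prod d\Big/\prod p. \tag{9}$$

So every prime factor of $|S|$ is at most $Q<B$. List these factors with multiplicity, in nondecreasing order. Cut the list into groups, closing a group as soon as its product reaches $B$. The closed groups have products $b_1,\dots,b_m\in[B,B^2)$, and the remaining primes have a product $b_0<B$. Since $B^m\le|S|\le Q^n$, we have $m\le n$, and so $B\ge8m$.

Compute $z_i=\mathrm{take}(b_i)$ for $i=0,\dots,m$. Pack $(z_1,\dots,z_m)$ into a number $y$ by Lemma 3, with $y=0$ if $m=0$. The output is

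$$\alpha^c(x_1\dots x_n)=yb_0+z_0. \tag{10}$$

As an example, take the word $01000101$ used in [1], among the words of length 8 with three ones. Here $d$ is the number of remaining positions, and $p$ is the number of remaining copies of the letter. Stage 1 goes down the following table, in which subscripts show the radices.

| $i$ | $x_i$ | $N(u)$ | $d'$ | $p'$ | $c'$ | $j$ | state after (8) |
|---|---|---|---|---|---|---|---|
| 8 | 1 | 1 | 1 | 1 | 0 | 0 | empty |
| 7 | 0 | 2 | 2 | 1 | 0 | 0 | $0_2$ |
| 6 | 1 | 3 | 3 | 2 | 1 | 0 | $1_3$ |
| 5 | 0 | 6 | 2 | 1 | 0 | 0 | $0_2\,1_3$ |
| 4 | 0 | 10 | 5 | 3 | 0 | 1 | $0_2\,1_5$ |
| 3 | 0 | 15 | 3 | 2 | 0 | 0 | $0_3\,1_5$ |
| 2 | 1 | 35 | 7 | 3 | 4 | 0 | $1_5\,4_7$ |
| 1 | 0 | 56 | 8 | 5 | 0 | 1 | $1_2\,0_2\,0_2\,4_7$ |

In Stage 2 we have $m=0$ and $b_0=56$. The code is $1+8\cdot4=33$, whereas the lexicographic rank is 21.

We now specify how $S$ is given. A *source program* moves along a word from left to right. At a prefix $u$ it outputs $d(u)$. It then receives either an admissible next letter $a$, or a number $z\in[d(u)]$, from which it finds the letter $a$ with $c\le z<c+p$. It outputs $a,c,p$ and moves to $ua$. Let $T$ bound its time per letter and $M$ its memory size.

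For a binary alphabet, the single fraction $N(u0)/N(u)$ determines all these data. So $T,M,Q$ are the parameters $T,M,\hat Q$ of [1], up to an additive $O(\log Q)$ in $T$ and $M$. For larger alphabets, [1] defines its parameters by the individual ratios, while its proofs also use their partial sums and a search among them. We have included these operations, and a common denominator, in the definition.

One more parameter allows a smaller factor table. Fix a constant $s\ge1$. Suppose that the program also gives $d(u)$ and each positive $p(u,a)$ as a fixed product of at most $s$ integers not exceeding $K$, where $K\le Q\le K^s$. **The choice $s=1$, $K=Q$ is always available.** Implied constants below depend only on $s$.

For any fixed alphabet we may take $d(u)$ to be the product of the individual denominators. Then $s=|A|$, $K$ is the $\hat Q$ of [1], and one step of the program consists of $|A|$ evaluations of ratios and $O(\log Q)$ further operations, by Lemma 1.

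Finally, put $L=\lceil\log|S|\rceil$, so that $L=O(n\log Q)$.

**Theorem 1.** *Let $S\subseteq A^n$ be given by a source program with parameters $T,M,Q,K$. Then:*

*i) $\alpha^c$ is a bijection from $S$ onto $\{0,\dots,|S|-1\}$;*

*ii) after a set-up that does not depend on the word, every word of $S$ is encoded in*

$$T+O(\log Q)$$

*bit operations per letter;*

*iii) the memory size, including all tables, is*

$$M+O(n\log Q+L\log n+K\log K)\ \text{ bits};$$

*iv) the set-up takes*

$$nT+O\big(n\log Q+\mu(L)\log n+K\log K\log\log K\big)\ \text{ bit operations}.$$

Proof. Fix a prefix $u$. By (7), the first operation in (8) maps $D(N(ua))$ bijectively onto $[p']\times D(G)$. Adding $c'$ maps the disjoint union of these sets, over the admissible letters $a$, bijectively onto $[d']\times D(G)$. Thus (8) is a bijection

$$\bigsqcup_{a:\,N(ua)>0}D(N(ua))\to D(N(u)). \tag{11}$$

By downward induction on $|u|$, the steps $i=n,\dots,|u|+1$ map the words of $S$ with prefix $u$ bijectively onto $D(N(u))$. In particular, Stage 1 is a bijection $S\to D(|S|)$. Stage 2 is a bijection $D(|S|)\to[|S|]$ by Lemma 3 and (10). This proves i).

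The set-up has four parts.

1. Build the tables of Lemma 1 for $t=\lceil\log Q\rceil$ and for $t=w$, with $\varepsilon=1/(s+1)$. Since $2^w\le16nK^s$, this takes time and memory $O(n+K)$.
2. Build the lists of prime factors of all integers up to $K$ by a sieve. For each prime power $\pi^i\le K$, append $\pi$ to the list of each of its multiples. There are $O(K\log\log K)$ such steps, each of cost $O(\log K)$. The lists occupy $O(K\log K)$ bits.
3. Run the source program once, giving it $z=0$ at every step. Push a marker onto stack $\pi$ for each prime factor $\pi$ of each $d$. Then pop a marker for each prime factor of each $p$. By (9), the remaining markers give the factorization of $|S|$. Reading it and forming $b_0,\dots,b_m$ brings the cost of this part to $nT+O(n\log Q+K\log K)$.
4. If $m\ge1$, build the tables of Lemma 3. As $mw\le L$ and $m\le n$, they take $O(L\log n)$ bits and $O(\mu(L)\log n)$ operations.

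This proves iv).

To prove ii), keep the stack of $\pi$ in cell $\pi$ of an array. Pushing or popping one digit then costs $O(\log\pi)$. The logarithms of the prime factors of $r$ add up to $\log r$. So, by Lemma 1, put and take cost $O(\log Q)$ when $r\le Q$, and $O(w)$ when $r<B^2$.

We must also find $c'$ and the lists for $d'$ and $p'$. Suppose that any state of size $N(u)$ is at hand. The lists for $d$ and $p$ are obtained by at most $2s$ look-ups in the factor table. Go through the list for $d$, trying to pop one digit for each prime. The successful attempts form the list for $d'=\gcd(d,N(u))$, and the failures form the list for $\kappa$. Then restore the popped digits.

Next, in a second array of stacks, push a marker for each prime of $\kappa$. Go through the list for $p$, and delete a prime whenever a marker for it can be popped. Since $\kappa\mid p$, this leaves the list for $p'$ and empties the second array. Finally, compute $\kappa$ and $c'=c/\kappa$ by Lemma 1. All this costs $O(\log Q)$. The results depend on the heights of the stacks, but not on their digits.

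Before Stage 1, the encoder makes one forward pass. It starts from the all-zero state of size $|S|$, which is written in $O(L)$ operations. At each letter it calls the source program, and computes and records $c'$ and the two lists. It then performs $\mathrm{take}(d')$ and $\mathrm{put}(0;p')$, obtaining a state of size $N(ua)$. The pass costs $nT+O(n\log Q)$ and ends with the empty state.

Stage 1 reads the records backwards and costs $O(n\log Q)$. By Lemma 3, Stage 2 costs $O((m+1)w)=O(L+w)=O(n\log Q)$. This proves ii).

The records and the markers occupy $O(n\log Q)$ bits. A state occupies $O(L)$ bits, in cells with indices at most $K$. Adding the tables gives iii). ∎

## 5. Fast Decoding

The decoder $\alpha^d$ receives a number from $[|S|]$. It divides by $b_0$ to recover $y$ and $z_0$ in (10), and inverts Lemma 3 to recover $z_1,\dots,z_m$. It then performs $\mathrm{put}(z_i;b_i)$ for $i=m,\dots,0$, which gives a state of size $|S|$.

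The letters are found from left to right. Suppose that the prefix $u$ is known and that the current state has size $N(u)$. The decoder obtains $d(u)$, and finds $\kappa$ and the list for $d'$ as in the proof of Theorem 1. It computes

$$z:=\mathrm{take}(d')$$

and gives $\kappa z$ to the source program, which returns $a,c,p$. The decoder outputs $a$, finds $c'$ and the list for $p'$, and performs

$$\mathrm{put}(z-c';\,p').$$

In the example, the number 33 gives the state $1_2\,0_2\,0_2\,4_7$. First $\mathrm{take}(8)=1<5$, so $x_1=0$ and the state becomes $1_5\,4_7$. Next $\mathrm{take}(7)=4\ge4$, so $x_2=1$ and the state becomes $0_3\,1_5$. Now $d=6$, but the stack of the prime 2 is empty, so $\kappa=2$ and $d'=3$. We obtain $\mathrm{take}(3)=0$ and $x_3=0$. The remaining letters follow in the same way.

**Theorem 2.** *Under the assumptions of Theorem 1, and after the same set-up:*

*i) $\alpha^d$ is the inverse of $\alpha^c$;*

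*ii) every number in $\{0,\dots,|S|-1\}$ is decoded in $T+O(\log Q)$ bit operations per letter;*

*iii) the memory size is $M+O(n\log Q+L\log n+K\log K)$ bits.*

Proof. The first part of the decoder reverses Stage 2 operation by operation. At a prefix $u$, the lists depend only on the heights of the stacks and on the output of the source program, so they agree with those of the encoder. The condition $c\le\kappa z<c+p$ is equivalent to $c'\le z<c'+p'$. Hence the step of the decoder is the inverse of (11), and i) follows by induction on $|u|$.

By Lemmas 1 and 3, reversing Stage 2 costs $O(L+w)=O(n\log Q)$. Each letter requires one step of the source program and $O(\log Q)$ further operations. This gives ii). The decoder uses the same tables and stacks as the encoder, which gives iii). ∎

**Corollary.** *After set-up, each of the following sets can be ranked and unranked, in some order, in $O(\log n)$ bit operations per letter in the worst case:*

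*a) the words of length $n$ over a fixed alphabet with a given number of copies of each letter;*

*b) the Dyck words of length $n$ with one kind of brackets;*

*c) the permutations of $n$ elements.*

*In a) and b) the memory is $O(n\log n)$ bits and the set-up takes $O(n\log^2n)$ operations. In c) these bounds are $O(n\log^2n)$ and $O(n\log^3n)$.*

Proof. In a), take $d=n-|u|$, and let $p(u,a)$ be the number of unused copies of $a$.

In b), suppose that $i$ opening and $j\ge i$ closing brackets remain. The ballot formula gives $N(u)=\frac{j-i+1}{j+1}\binom{i+j}{i}$. So we may take $d=(j-i+1)(i+j)$, with $p=i(j-i+2)$ for an opening bracket and $p=(j-i)(j+1)$ for a closing one. Here $s=2$.

In c), the Fisher–Yates exchanges give a bijection between permutations and $[n]\times[n-1]\times\dots\times[1]$, computable in either direction with $O(n)$ array accesses [12]. This product set has $d=n-|u|$, and $p=1$, $c=a$ for $a<d$.

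In all three cases $T=O(\log n)$, $\log Q=O(\log n)$ and $K=O(n)$. We have $L=O(n)$ in a) and b), and $L=O(n\log n)$ in c). Now apply Theorems 1 and 2, with $\mu(t)=O(t\log t)$ from [6]. ∎

For $S=A^n$ with $A$ fixed, the choice $d=|A|$, $p=1$ gives $O(1)$ operations per letter. In this case and for permutations, the total time is proportional to the length of the code word, so it is optimal up to a constant factor.

*Remark.* Suppose that $Q\ge n^\varepsilon$ for a fixed $\varepsilon>0$, as in the Corollary. Then the time bounds for encoding and decoding also hold when the memory is a single array of bits, in which moving $k$ consecutive bits at address $i$ costs $O(k+\log(i+2))$. Indeed, all addresses that we use then have $O(w)=O(\log Q)$ bits, so only the stacks indexed by primes need attention.

Keep up to $2w$ top bits of stack $\pi$ in a buffer at an address $O(\pi w)$, and keep the rest in a linked list of $w$-bit blocks. Move one block when the buffer fills or empties. An access to $k$ bits then has amortized cost $O(k+\log\pi+\log w)$. Handle adjacent equal primes of a list in one access. An integer not exceeding $Q$ has $O(\log Q/\log\log Q)$ distinct prime factors, so there are $O(n\log Q/\log\log Q)$ accesses in all. The extra terms $\log w$ add up to $O(n\log Q)$.

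## 6. Coding without Tables

If $K$ is too large for a factor table, we can still obtain an exact bijection that is fast on average. In this section we assume that $d(u)$ divides $N(u)$ for every $u$. This holds whenever $d(u)$ is the least common denominator in (6).

Put $G(u)=N(u)/d(u)$, and now let $w=\lceil\log(n^2Q)\rceil$ and $B=2^w$. We define approximations along a word, starting with $\tilde N=|S|$ at the empty prefix. Round $\tilde N(u)/d(u)$ down to two significant digits in base $B$. This gives

$$\tilde G(u)=hB^e,\qquad B\le h<B^2,\quad h,e\in\mathbb Z .$$

Set $\tilde N(ua)=p(u,a)\tilde G(u)$. Each rounding has relative error less than $1/B$, so

$$(1-n/B)\,G\le\tilde G\le G. \tag{12}$$

At a prefix $u$ the decoder holds a number $y\in[N(u)]$, stored in base $B$. It puts $E=B^e$ if $e\ge0$ and $y<d\tilde G$, and $E=1$ otherwise. It writes

$$y=(dk+z)E+r,\qquad z\in[d],\quad r\in[E].$$

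It then outputs the letter $a$ with $c\le z<c+p$, and continues with

$$y'=(pk+z-c)E+r. \tag{13}$$

The encoder computes $d,c,p,h,e$ in a forward pass and then reverses these steps, starting from 0.

**Theorem 3.** *Suppose that $d(u)$ divides $N(u)$ for every $u$, and that $|S|$ is given. For any $Q$, the method above has the following properties:*

*i) it defines a bijection between $S$ and $\{0,\dots,|S|-1\}$;*

*ii) averaged over all words of $S$, encoding and decoding take $T+O(\mu(\log(nQ)))$ bit operations per letter;*

*iii) the memory size is $M+O(n\log(nQ))$ bits.*

Proof. If $e<0$, then $E=1$, and (13) is a bijection from $[dG]$ onto the disjoint union, over the letters, of the sets $[pG]$.

Suppose that $e\ge0$. For $y<d\tilde G$, the number $k$ ranges over $[h]$, and (13) maps $[d\tilde G]$ bijectively onto the disjoint union of the sets $[p\tilde G]$. For $y\ge d\tilde G$ we have $E=1$, and $k$ ranges over $[\tilde G,G)$. Then (13) maps $[d\tilde G,dG)$ bijectively onto the disjoint union of the intervals $[p\tilde G,pG)$. The encoder distinguishes these cases by the test $y'<p\tilde G$.

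Thus every step is a bijection $[N(u)]\to\bigsqcup_a[N(ua)]$, and i) follows by induction.

Without tables, a short operation costs $O(\mu(w))$, since division has the same order of cost as multiplication [16, §4.3.3]. The approximations take $O(n)$ short operations in all. By (12), $G\le2\tilde G$. So if $e<0$, all numbers in the step are short.

If $e\ge0$, then $\lfloor y/B^e\rfloor<2dh$ is short, and so is $\lfloor y'/B^e\rfloor$. The tests read only these leading parts, and in the case $y<d\tilde G$ only they are changed. This takes $O(1)$ short operations. The case $y\ge d\tilde G$ takes $O(n)$ short operations, since $y<B^n$.

For a uniformly chosen word of $S$, conditioned on its prefix $u$, the number $y$ is uniform on $[N(u)]$. By (12), the expensive case has probability at most $n/B\le1/n$. So a step takes $O(1)$ short operations on average, which proves ii). Only $O(n)$ short numbers are stored, which proves iii). ∎

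For an individual word this last method guarantees only $T+O(n\,\mu(\log(nQ)))$ operations per letter. Unlike Theorems 1 and 2, it does not improve the worst-case bound (1).
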